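# Counting ambiguity aversion with mixing bets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with smooth ambiguity preferences sees $n$ independent draws from an ambiguous source, updates by Bayes' rule, and faces a mixing bet with fixed odds on the next draw. Suppose that the two most extreme samples make her bet everything on opposite sides. If her relative ambiguity aversion is a constant $\rho$, she mixes when the number of successes lies in an interval of length exactly $\rho$, whatever her prior, the odds, and $n$. No other attitude makes this length independent of the prior at all odds, and for general attitudes I give sharp bounds. If the prior's support is an interval and relative ambiguity aversion is positive and bounded, mixing intervals in large samples identify the whole prior, and the attitude at the fully hedged payoffs. All results use a single prize.

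## 1 Introduction

Schmidt (2019) measures ambiguity by letting an agent split lottery tickets between an event and its complement. Under the smooth preferences of Klibanoff, Marinacci and Mukerji (2005), the measurement confounds perception and attitude. An agent may split her tickets at many odds because she is very unsure of the probability, or because she strongly dislikes being unsure. In one treatment of Schmidt's experiment, participants saw ten draws from the urn and then mixed less. This suggests holding the odds fixed and varying the evidence: *for how many of the possible samples does an agent mix?* I show that this number measures her attitude, without any need to know her perception.

### 1.1 Mixing Bets after Evidence

In a mixing bet with odds $q\in(0,1)$, the agent puts a share $x$ of her tickets on an event $E$. She wins a prize with probability $xq$ if $E$ occurs and with probability $(1-x)(1-q)$ otherwise. Write $r=1-q$. The *mixing interval* is the smallest closed interval containing all $r$ at which she prefers to split her tickets.

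Now let $E$ be a success in the next draw from a repeatable source, such as an urn or a population of opponents. Before betting, the agent learns that $k$ of $n$ earlier draws were successes. For fixed $q$ and $n$, the *mixing count* is the number of values of $k$ after which she mixes.

### 1.2 Illustration: Ten Draws from an Urn

The table shows four agents with constant relative ambiguity aversion $\rho$ and different priors over the success probability. The last column uses $n=10$ and $q=1/2$.

| $\rho$ | Prior | Mixing interval before the draws | Mixes after $k=$ |
|---|---|---|---|
| 1 | Beta(2, 2) | [0.333, 0.667] | 5 |
| 3 | Beta(6, 6) | [0.333, 0.667] | 4, 5, 6 |
| 3 | Beta(50, 48) | [0.495, 0.526] | 3, 4, 5 |
| 3 | 0.9 on 1/4, 0.1 on 3/4 | [0.252, 0.625] | 5, 6, 7 |

The first two agents share a mixing interval, although their attitudes differ. The last three share an attitude, although their mixing intervals differ. In every row the mixing count is $\rho$.

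The reason is that an agent who bets everything on $E$ weights the success probability $p$ by a marginal utility proportional to $p^{-\rho}$. This cancels $\rho$ successes in the likelihood. Betting everything on the complement cancels $\rho$ failures. The two switching points are therefore $\rho$ apart.

### 1.3 Theoretical Results

Assume Bayesian updating and bounded, nonnegative relative ambiguity aversion. If the extreme samples induce opposite pure bets, the agent mixes on a window of evidence. Its width lies between two explicit averages of her relative ambiguity aversion (Theorem 1). The bounds are sharp, and the width is independent of the prior at all odds if and only if relative ambiguity aversion is constant (Theorem 2). Modified bets and noisy draws localize the bounds to any chosen range of winning probabilities (Proposition 1).

For strictly positive aversion and a prior whose support is an interval, Theorem 3 gives two large-sample formulas in terms of mixing intervals. One recovers the attitude at the fully hedged payoffs without knowledge of the prior. The other recovers the prior without knowledge of the attitude. The prior need not have a density.

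### 1.4 Related Literature

The closest work is Lemma 4 of Schmidt (2019). It places the mixing interval inside the support of the prior, and closes the gap as the utility of the prize grows if absolute ambiguity aversion is bounded away from zero. It identifies neither the attitude nor the prior. In general, no bets on a single draw can do so. By Proposition 2(i) of Denti and Pomatto (2026), the prior Beta$(\gamma/2,\gamma/2)$ with $\rho=\gamma+1$ gives the same ranking of such bets for every $\gamma>0$. Corollary 1 tells these agents apart.

Existing separations of perception and attitude use richer bets or restrict beliefs. Klibanoff, Mukerji and Seo (2014) use acts on infinite sequences of draws. Denti and Pomatto (2022) and Ozbek (2026) require the state to reveal the probability model. Baillon, Driesen and Wakker (2012) compare the concavity of utility across agents whose beliefs may differ. Cubitt, van de Kuilen and Mukerji (2018) estimate beliefs in order to compute ambiguity premia, and Bose and Daripa (2023) elicit second-order beliefs. The belief hedges of Baillon et al. (2021) control for the ambiguity-neutral probability, but under smooth preferences their indices still depend on perceived ambiguity. I know of no earlier result that bounds the coefficient of ambiguity aversion from both sides, uniformly over priors, using finitely many ordinary bets.

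Marinacci and Massari (2019) study when learning removes ambiguity. Theorem 3 instead uses the small amount that remains. Its local expansion is in the spirit of Pratt (1964), and its last step is the classical inversion in de Finetti's theorem (Feller 1971, Chapter VII). Monotonicity of choices in the evidence is standard (Karlin and Rubin 1956; Athey 2002). The new object is the distance between the two switching points.

Section 2 treats finite samples and Section 3 large samples. Section 4 discusses robustness and Section 5 concludes. All proofs are in the appendix.

## 2 Optimal Mixing after Evidence

Normalize the utility of the prize to one and that of not winning to zero. If the success probability is $p$, the choice $x$ wins with probability
$$y(x,p)=xqp+(1-x)r(1-p).$$

**Assumptions 1 (smooth Bayesian agent).** The prior $P$ is a probability measure on $(0,1)$ and is not a point mass. The second-order utility $\phi:(0,1]\to\mathbb R$ is twice continuously differentiable, with $\phi'>0\ge\phi''$. Relative ambiguity aversion
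$$R(z)=-z\phi''(z)/\phi'(z)$$
has a finite supremum $\bar R$. After $s$ successes in $n$ draws, the agent maximizes
$$U(x)=\int\phi(y(x,p))\,dP_{n,s}(p),\qquad dP_{n,s}\propto p^s(1-p)^{n-s}\,dP,$$
over $x\in[0,1]$.

Thus she updates $P$ and keeps $\phi$, as in Klibanoff, Marinacci and Mukerji (2009). The *belief interval* $B=[a,b]$ is the smallest closed interval of $P$-probability one.

I allow real $s\in[0,n]$. Such evidence can be produced without knowing $p$, by a known Bernoulli factory (see Mendo 2019). For $f\in(0,1)$, privately select $j\ge1$ with probability $(-1)^{j+1}\binom fj$, make $j$ hidden draws, and report whether any succeeded. A positive report has probability $p^f$. The same device applied to failures gives $(1-p)^{1-f}$. The mixing count and Section 3 use only ordinary draws.

**Definition 1 (mixing window).** The agent *mixes* if neither $x=0$ nor $x=1$ is optimal. Given $(n,q)$, the *mixing window* is the set of $s\in[0,n]$ at which she mixes. The *mixing count* $N$ is the number of integers in it.

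**Definition 2 (decisive design).** The pair $(n,q)$ is *decisive* if $x=0$ is optimal at $s=0$ and $x=1$ is optimal at $s=n$.

Decisiveness means that the ends of the scale do not cut off the window. It can be checked from the agent's choices.

### 2.1 General Attitudes

For $p\ne r$, define
$$T(p)=\log\frac{qp}{r(1-p)},\qquad \kappa_q(p)=\frac1{T(p)}\int_{r(1-p)}^{qp}R(z)\,\frac{dz}{z}.$$
This is the average of $R$, on a logarithmic scale, between the winning probabilities of the two pure bets. Let $\kappa_-$ and $\kappa_+$ be its infimum and supremum over $p\in B\cap(0,1)$ with $p\neq r$.

**Theorem 1 (mixing window).** *Under Assumptions 1:*

*(i) If $(n,q)$ is decisive, there are $0\le s_-\le s_+\le n$ such that $x=0$ is optimal exactly for $s\le s_-$ and $x=1$ is optimal exactly for $s\ge s_+$. The width $\omega=s_+-s_-$ satisfies*
$$\kappa_-\le\omega\le\kappa_+.$$

*(ii) In any design, mixing at both $s$ and $s'$ implies $|s-s'|<\kappa_+\le\bar R$.*

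*(iii) If $a<r<b$, then $(n,q)$ is decisive for all large $n$. Otherwise it is decisive for no $n$.*

Part (iii) identifies the belief interval at a fixed prize. Part (ii) limits how much hedging the smooth model can explain. An agent who mixes at the same odds after both 41 and 59 successes in 100 draws must have $\bar R>18$, whatever her prior. A maxmin agent who uses the usual 95% confidence interval does this at even odds. Her mixing count grows like $\sqrt n$, so no fixed $\phi$ in Assumptions 1 can imitate her for all $n$, even if the prior may change with $n$.

### 2.2 Constant Relative Ambiguity Aversion

**Corollary 1 (counting).** *Let Assumptions 1 hold with $R\equiv\rho>0$, and let $(n,q)$ be decisive. Then $\omega=\rho$ and*
$$N-1<\rho\le N+1.$$
*Every positive $\rho$ in this range, combined with some prior, produces the same pattern of pure bets and mixing at the integers. If $\rho$ is an integer, then $N=\rho$, except at no more than $n+1$ values of $q$.*

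Within this class, an agent whose count exceeds another's by two is strictly more ambiguity averse. The two agents may have different priors and face different sources, odds, and sample sizes.

For a Beta$(\alpha,\beta)$ prior with $\alpha+k>\rho$ and $\beta+n-k>\rho$, the mixing interval after $k$ successes is
$$\left[\frac{\alpha+k-\rho}{\alpha+\beta+n-\rho},\ \frac{\alpha+k}{\alpha+\beta+n-\rho}\right].\tag{1}$$
For $\alpha=\beta=\rho$ and $0<k<n$, this is $[k/(n+\rho),(k+\rho)/(n+\rho)]$, the predictive interval of Walley's (1996) imprecise Dirichlet model. His caution parameter thus appears as the relative ambiguity aversion of an agent with a single prior. Her mixing interval shrinks with $n$, although the support of her posterior remains $[0,1]$.

**Theorem 2 (sharpness and converse).** *Fix $\phi$ as in Assumptions 1 and a positive integer $n\ge\bar R$. Consider the priors for which $(n,q)$ is decisive.*

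*(i) Fix an interval $B$ with $r$ in its interior. Over such priors concentrated on $B$, the infimum of $\omega$ is $\kappa_-$ and the supremum is $\kappa_+$.*

*(ii) The width is independent of the prior at every $q$ if and only if $R$ is constant.*

### 2.3 Other Bets and Other Evidence

Other attitudes can be measured by matching the evidence to the bet. Windows and decisiveness are defined as before.

**Proposition 1.** *Let $\phi$ be as in Assumptions 1, and let the agent update by Bayes' rule.*

*(i) Let $P$ be a prior on any measurable set of models. Two bets win with model-dependent probabilities $y_0,y_1\in[c,c']\subset(0,1]$, where $P(y_0\ne y_1)>0$. The choice $x$ wins with probability $xy_1+(1-x)y_0$, and evidence $s\in[0,n]$ has likelihood proportional to $y_1^sy_0^{n-s}$. If the design is decisive, then*
$$\min_{[c,c']}R\le\omega\le\max_{[c,c']}R.$$

*(ii) Consider an ordinary mixing bet, with $P$ as in Assumptions 1 and $\phi(z)=-e^{-\theta z}$, $\theta>0$. Draws arrive at unit Poisson rate, and the agent learns only that there were $j$ successes by time $\tau$. Fix $j$. If $x=1$ is optimal at some $\tau_0>0$ and $x=0$ at some $\tau_1>\tau_0$, she mixes on an interval of times of length $\theta$.*

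To apply (i), let each pure bet win with probability $c'$ on its own event and $c<c'$ on the other. Report each draw correctly with probability $c'/(c+c')$ and reverse it otherwise. The reports have the required likelihood. With fractional evidence and $c'$ close to $c$, any decisive design then measures $R(c)$ to a prescribed accuracy that does not depend on the prior.

## 3 Large Samples

**Assumptions 2.** In addition to Assumptions 1, $R$ is strictly positive and the support of $P$ is all of $B$.

Let $[l_{n,k},h_{n,k}]$ be the mixing interval after $k$ successes in $n$ draws.

**Theorem 3 (separation).** *Let Assumptions 2 hold.*

*(i) If $k/n\to t\in B\cap(0,1)$ as $n\to\infty$, then*
$$\frac{h_{n,k}-l_{n,k}}{l_{n,k+1}-l_{n,k}}\longrightarrow R\big(t(1-t)\big).$$

*(ii) Let $J\subset(0,1)$ be a compact interval with $P(J)>0$ whose endpoints are not atoms. Define a probability measure $\hat P_n$ on the points $k/n\in J$ by*
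$$\frac{\hat P_n\{(k+1)/n\}}{\hat P_n\{k/n\}}=\frac{n-k}{k+1}\cdot\frac{h_{n-1,k}}{1-l_{n-1,k}}.$$
*Then $\hat P_n$ converges weakly to $P(\cdot\mid J)$. In particular, the mixing intervals identify $P$.*

In the limit, attitude is the length of the mixing interval divided by the distance it moves when one failure is replaced by a success. It is measured at $t(1-t)$, the winning probability of the full hedge at $r=t$.

Perception is recovered from $h/(1-l)$, the ratio of the upper betting rates for the event and its complement. The midpoint of the mixing interval, which is Schmidt's index of the ambiguity-neutral probability, would not serve here. By (1), it is the predictive probability of the prior Beta$(\alpha-\rho/2,\beta-\rho/2)$, which depends on attitude.

## 4 Robustness

**Hedging.** The count compares choices after alternative samples. These can be elicited contingently, or on independent sources about which the agent holds the same prior. As in Schmidt (2019), she must treat each bet in isolation. Evaluation of a whole contingent plan before the draws is not covered.

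**Updating.** The results do not cover general non-Bayesian rules. If the agent raises the likelihood to a power $\gamma>0$, as in Grether (1980), the proof of Theorem 1 applies with $(\gamma n,\gamma s)$ in place of $(n,s)$. Under constant relative ambiguity aversion, the width is then $\rho/\gamma$.

**Coarse choices.** Suppose $x$ is restricted to a grid containing 0 and 1. An agent who strictly prefers an interior grid point to both pure bets also mixes without the restriction. The lower bound on $\bar R$ from Theorem 1(ii) therefore survives. The upper bound on $\rho$ uses the option of an arbitrarily small hedge.

## 5 Discussion

The range of odds at which a smooth Bayesian agent mixes reflects both perception and attitude. The range of evidence at which she mixes separates them. With constant relative ambiguity aversion and a decisive design, perception determines where the window lies and attitude alone determines its width. This gives a test that needs no estimate of beliefs: one person's windows should be equally wide across sources, odds, and sample sizes. A failure rejects the combination of a stable power $\phi$, Bayesian updating, and isolation.

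## Appendix: Proofs

**Lemma 1 (comparison).** *Let $D$ and $T$ be measurable functions with the same sign, and let $\nu$ be a measure with $\nu(D\ne0)>0$. Let $w_0,w_1>0$ satisfy $w_0=w_1e^{\kappa T}$ on $\{D\neq0\}$, for a function $\kappa$ with $0\le\kappa_-\le\kappa\le\kappa_+<\infty$. Suppose that*
$$F_i(s)=\int Dw_ie^{sT}\,d\nu,\qquad s\in[0,n],$$
*is well defined, with $F_0>-\infty$ and $F_1<\infty$. Then:*

*(a) $F_0(s)\le0\le F_1(s')$ implies $s'-s\ge\kappa_-$.*

*(b) $F_0(s)>0>F_1(s')$ implies $s'-s<\kappa_+$.*

*(c) If $F_0(0)\le0\le F_1(n)$, then $\{F_0\le0\}=[0,s_-]$ and $\{F_1\ge0\}=[s_+,n]$, where $\kappa_-\le s_+-s_-\le\kappa_+$.*

*Proof.* Where $D\ne0$, the difference
$$Dw_1e^{s'T}-Dw_0e^{sT}=Dw_0\big(e^{(s'-\kappa)T}-e^{sT}\big)\tag{2}$$
has the sign of $s'-s-\kappa$. In (a), both integrals are finite, and $s'-s<\kappa_-$ would give $F_1(s')<F_0(s)$. In (b), $s'-s\ge\kappa_+$ would give $F_1(s')\ge F_0(s)$. Both are contradictions.

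For (c), both integrands are nondecreasing in $s$. The two sets are therefore intervals, and they are closed by monotone convergence. Part (a) gives $s_+-s_-\ge\kappa_-$. If $s_+-s_->\kappa_+$, there are $s_-<s<s'<s_+$ with $s'-s>\kappa_+$, contrary to (b). ∎

**Proof of Theorem 1.** The function $U$ is concave. It is continuous as a map from $[0,1]$ to $[-\infty,\infty)$, by monotone convergence applied separately on $\{p>r\}$ and $\{p\le r\}$. On $(0,1)$ it is finite, with
$$U'(x)=\int(p-r)\,\phi'(y(x,p))\,dP_{n,s}.$$
Hence $x=0$ is optimal if and only if $U'(0+)\le0$, and $x=1$ is optimal if and only if $U'(1-)\ge0$. Set
$$D=p-r,\qquad w_0=\phi'(r(1-p)),\qquad w_1=\phi'(qp),\qquad d\nu=(1-p)^n\,dP.$$
We have $p^s(1-p)^{n-s}=(r/q)^s(1-p)^ne^{sT(p)}$. By monotone convergence, $U'(0+)$ and $U'(1-)$ are positive multiples of $F_0(s)$ and $F_1(s)$.

The functions $D$ and $T$ have the same sign, and integrating $-\phi''/\phi'$ gives $w_0=w_1e^{\kappa_qT}$. Moreover, $w_0\le\phi'(qr)$ where $D<0$, and $w_1\le\phi'(qr)$ where $D>0$. Thus $F_0>-\infty$ and $F_1<\infty$. Parts (i) and (ii) follow from Lemma 1(c) and (b).

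For (iii), the bound on $R$ gives
$$\phi'(z)\le\phi'(1)z^{-\bar R}.\tag{3}$$
The sign of $F_1(n)$ is that of $\int(p-r)\phi'(qp)(p/r)^n\,dP$. By (3), the part over $\{p<r\}$ is bounded uniformly in $n\ge\bar R$. If $r<b$, the part over $\{p>r\}$ tends to infinity. If $r\ge b$, the integral is negative for every $n$. The argument for $F_0(0)$ and $a$ is symmetric. ∎

**Proof of Theorem 2.** Take a prior on two points $p_1<r<p_2$. Then $F_0$ and $F_1$ are defined on the whole real line, and each has one zero. Solving for the zeros gives
$$s_+-s_-=\frac{\kappa_q(p_2)T(p_2)-\kappa_q(p_1)T(p_1)}{T(p_2)-T(p_1)}\in[0,\bar R].\tag{4}$$
The prior weights can be chosen to place $s_-$ at any real number. Taking $s_-=0$ makes the design decisive. The value (4) tends to $\kappa_q(p_2)$ as $p_1\uparrow r$, and to $\kappa_q(p_1)$ as $p_2\downarrow r$. Together with Theorem 1, this proves (i).

For (ii), sufficiency follows from Theorem 1. Conversely, suppose that the width at odds $q$ is always $\omega(q)$. Part (i) with $B=[0,1]$ gives $\kappa_q(p)=\omega(q)$ whenever $p+q\ne1$. The definition of $\kappa$ is symmetric, so $\kappa_q(p)=\kappa_p(q)$. Hence $\omega$ is a constant $\rho$.

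It follows that $\Lambda(z)=z^\rho\phi'(z)$ satisfies $\Lambda(qp)=\Lambda((1-q)(1-p))$ for all $p,q\in(0,1)$. Holding $qp=z$ fixed, the second argument takes every value in $(0,(1-\sqrt z)^2]$. These ranges overlap for any two values of $z\in(0,1)$. So $\Lambda$ is constant and $R\equiv\rho$. ∎

**Proof of Corollary 1.** Theorem 1 gives $\omega=\rho$. An open interval of length $\rho$ that contains exactly $N$ integers satisfies $N-1<\rho\le N+1$.

Let $k_0$ be the last integer at which $x=0$ is optimal. For any positive $\rho'\in(N-1,N+1]$, choose $\sigma\in[k_0,k_0+1)$ with $\sigma+\rho'\in(k_0+N,k_0+N+1]$. Attitude $\rho'$ and a two-point prior with $s_-=\sigma$ reproduce the pattern.

If $\rho$ is an integer, then $N=\rho$ unless $s_-$ is an integer. By (2), $F_0(s_-)=F_1(s_+)$, so both vanish. Thus $s_-=k$ forces $r$ to be the mean of $P_{n-\rho,k}$. Each $k\in\{0,\dots,n\}$ therefore accounts for at most one value of $q$. ∎

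The same first-order conditions give (1). Its endpoints are the means of the posterior reweighted by $p^{-\rho}$ and by $(1-p)^{-\rho}$.

**Proof of Proposition 1.** In both cases the derivatives at the corners are positive multiples of finite integrals $F_0,F_1$, and Lemma 1 applies.

For (i), take $D=y_1-y_0$, $T=\log(y_1/y_0)$, $w_i=\phi'(y_i)$ and $d\nu=y_0^n\,dP$. Then $\kappa$ is an average of $R$ over a subinterval of $[c,c']$.

For (ii), the likelihood is proportional to $p^je^{-\tau p}$. Take $s=\tau_1-\tau$, $D=T=p-r$ and $d\nu=p^je^{-\tau_1p}\,dP$, with $w_0,w_1$ as in the proof of Theorem 1. Then $w_0/w_1=e^{\theta(p-r)}$, so $\kappa\equiv\theta$. Monotonicity in $s$ excludes mixing outside $[\tau_0,\tau_1]$. ∎

In the rest of the appendix, $\mathbb E$ denotes expectation under $P_{n,k}$. The mean and variance of $P_{n,k}$ are $m=m_{n,k}$ and $V=V_{n,k}$.

**Lemma 2 (reweighting).** *Let Assumptions 2 hold, let $n\to\infty$ with $k/n\to v\in(0,1)$, and let $t$ be the point of $B$ nearest to $v$. Then $m\to t$ and $V\to0$. Suppose that $0<w_n(p)\le C(p(1-p))^{-c}$ for constants $C$ and $c\ge0$. Suppose also that $w_n\to w$ in $C^1$ on a neighborhood of $t$, with $w(t)>0$. Then the probability measure proportional to $w_nP_{n,k}$ has mean*
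$$m+V\big(w'(t)/w(t)+o(1)\big)$$
*and variance $V(1+o(1))$.*

*Proof.* Note that $t\in(0,1)$. I first show that, for every $\delta>0$,
$$\mathbb E\big[(p(1-p))^{-c}\,\mathbf 1\{|p-t|>\delta\}\big]=o(V).\tag{5}$$
Let $L_n(p)=\frac kn\log p+(1-\frac kn)\log(1-p)$, and let $t_n\to t$ be its maximizer on $B$. Since $L_n''\le-1$, we have $L_n(p)-L_n(t_n)\le-(p-t_n)^2/2$ on $B$. The posterior has density $e^{n(L_n(p)-L_n(t_n))}/Z_n$ with respect to $P$, where $Z_n\le1$.

Fix $j$ with $j\min(v,1-v)>c$. For large $n$, we have $(p(1-p))^{-c}e^{jL_n(p)}\le1$ and $|t_n-t|\le\delta/2$. As $L_n(t_n)$ is bounded, the left side of (5) is $O(e^{-n\delta^2/8}/Z_n)$.

For $\varepsilon>0$, there is a neighborhood of $t$ on which $L_n(p)-L_n(t_n)\ge-\varepsilon$ for all large $n$. It contains two disjoint closed intervals of positive $P$-measure. With $\tilde p$ an independent copy of $p$, it follows that
$$Z_n\ge c_\varepsilon e^{-\varepsilon n},\qquad V=\tfrac12\mathbb E(p-\tilde p)^2\ge c_\varepsilon e^{-2\varepsilon n}$$
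for some $c_\varepsilon>0$. Taking $3\varepsilon<\delta^2/8$ proves (5). In particular, $m\to t$, $V\to0$ and $\mathbb Ew_n\to w(t)$.

The change in the mean and the new variance are, respectively,
$$\frac{\mathbb E[(p-\tilde p)(w_n(p)-w_n(\tilde p))]}{2\,\mathbb Ew_n}\qquad\text{and}\qquad\frac{\mathbb E[(p-\tilde p)^2w_n(p)w_n(\tilde p)]}{2(\mathbb Ew_n)^2}.$$
By (5), pairs with a coordinate outside $[t-\delta,t+\delta]$ contribute $o(V)$ to both numerators and to $V$ itself. On the remaining pairs, the difference quotient of $w_n$ approaches $w'(t)$ and the product approaches $w(t)^2$, uniformly, as $n\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem 3.** Take any sequence as in Lemma 2, and put $R_*=R(t(1-t))$.

*Endpoints.* Let $m^-(r)$ and $m^+(r)$ be the means of $P_{n,k}$ reweighted by $\phi'((1-r)p)$ and by $\phi'(r(1-p))$. They exist for large $n$ by (3). The first weight is strictly decreasing in $p$ and the second strictly increasing, so $m^-(r)<m<m^+(r)$. By the first-order conditions, the agent mixes if and only if $m^-(r)<r<m^+(r)$. For $r\le m$, this reduces to
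$$m-r<m-m^-(r).\tag{6}$$
Lemma 2 and (3) give
$$m-m^-(r)=V\big(R((1-r)t)/t+o(1)\big)$$
uniformly in $r\in(0,m]$. Uniformity holds because the lemma applies along every convergent subsequence of choices $r_n\in(0,m]$.

Thus (6) forces $m-r=O(V)$. For such $r$, its right side is $V(R_*/t+o(1))$. This determines $l=l_{n,k}$, and the symmetric argument determines $h=h_{n,k}$:
$$m-l=V\Big(\frac{R_*}{t}+o(1)\Big),\qquad h-m=V\Big(\frac{R_*}{1-t}+o(1)\Big).\tag{7}$$

*Part (i).* The measures $P_{n,k+1}$ and $P_{n,k}$ arise from $P_{n-1,k}$ by reweighting with $p$ and $1-p$. By Lemma 2, all three variances are asymptotically equivalent. Direct calculation gives
$$m_{n,k+1}-m_{n,k}=\frac{V_{n-1,k}}{m_{n-1,k}(1-m_{n-1,k})}.\tag{8}$$
Combining (7) and (8),
$$l_{n,k+1}-l_{n,k}=V\Big(\frac1{t(1-t)}+o(1)\Big),\qquad h_{n,k}-l_{n,k}=V\Big(\frac{R_*}{t(1-t)}+o(1)\Big).$$
Their ratio proves (i).

*Part (ii).* Define
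$$e_{n,k}=\log\frac h{1-l}-\log\frac m{1-m}=\log\Big(1+\frac{h-m}m\Big)-\log\Big(1+\frac{m-l}{1-m}\Big).$$
By (7), the leading terms cancel, so $e_{n,k}=o(V_{n,k})$. This holds along every sequence in Lemma 2, and hence uniformly for $k/n$ in compact subsets of $(0,1)$. Summing (8) over $k$ gives $\sum_kV_{n-1,k}\le1/4$. Therefore
$$\sum_{k:\,k/n\in J}|e_{n-1,k}|\to0.\tag{9}$$

Let $\pi_n\{k/n\}=\binom nk\int p^k(1-p)^{n-k}\,dP$ be the agent's predictive law of the sample frequency. It satisfies
$$\frac{\pi_n\{(k+1)/n\}}{\pi_n\{k/n\}}=\frac{n-k}{k+1}\cdot\frac{m_{n-1,k}}{1-m_{n-1,k}}.$$
By (9), the oscillation of $\log(\hat P_n/\pi_n)$ over the grid points in $J$ tends to zero. Hence $\hat P_n-\pi_n(\cdot\mid J)\to0$ in total variation. The law of large numbers gives $\pi_n\to P$ weakly, and so $\hat P_n\to P(\cdot\mid J)$. Letting $J$ increase to $(0,1)$ identifies $P$. ∎

## References

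Athey, S. (2002). Monotone comparative statics under uncertainty. *Quarterly Journal of Economics* 117.

Baillon, A., H. Bleichrodt, C. Li and P. Wakker (2021). Belief hedges: Measuring ambiguity for all events and all models. *Journal of Economic Theory* 198.

Baillon, A., B. Driesen and P. Wakker (2012). Relative concave utility for risk and ambiguity. *Games and Economic Behavior* 75.

Bose, S. and A. Daripa (2023). Eliciting second-order beliefs. *Journal of Mathematical Economics* 107.

Cubitt, R., G. van de Kuilen and S. Mukerji (2018). The strength of sensitivity to ambiguity. *Theory and Decision* 85.

Denti, T. and L. Pomatto (2022). Model and predictive uncertainty: A foundation for smooth ambiguity preferences. *Econometrica* 90.

Denti, T. and L. Pomatto (2026). Smooth ambiguity, probabilistic sophistication, and the bootstrap. arXiv:2612.40102.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

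Grether, D. (1980). Bayes rule as a descriptive model: The representativeness heuristic. *Quarterly Journal of Economics* 95.

Karlin, S. and H. Rubin (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics* 27.

Klibanoff, P., M. Marinacci and S. Mukerji (2005). A smooth model of decision making under ambiguity. *Econometrica* 73.

Klibanoff, P., M. Marinacci and S. Mukerji (2009). Recursive smooth ambiguity preferences. *Journal of Economic Theory* 144.

Klibanoff, P., S. Mukerji and K. Seo (2014). Perceived ambiguity and relevant measures. *Econometrica* 82.

Marinacci, M. and F. Massari (2019). Learning from ambiguous and misspecified models. *Journal of Mathematical Economics* 84.

Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications* 129.

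Ozbek, K. (2026). Implicit smooth ambiguity: Perception, attitude, and identification. arXiv:2609.26964.

Pratt, J. (1964). Risk aversion in the small and in the large. *Econometrica* 32.

Schmidt, P. (2019). Eliciting ambiguity with mixing bets. arXiv:1902.07447, revised version.

Walley, P. (1996). Inferences from multinomial data: Learning about a bag of marbles. *Journal of the Royal Statistical Society B* 58.
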